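\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}

\title{A Short Proof of the Exponential Convergence of\\
Deep ReLU Networks for Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of E and Wang that ReLU networks of width $d+4$ approximate analytic functions of $d$ variables at an exponential rate. Products are read off from the slopes of an iterated absolute value, with no squaring lemma and no polarization.
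\end{abstract}

\section{Introduction}

One of the clearest benefits of depth in a neural network is the speed at which it can approximate analytic functions. \citet{ew} showed that, for an absolutely convergent power series in $d$ variables, ReLU networks of width $d+4$ and depth $L$ achieve an error of order $\exp(-cL^{1/(2d)})$. For functions holomorphic in a polyellipse, \citet{osz} obtained $\exp(-cN^{1/(d+1)})$ with $N$ weights and growing width, and \citet{lsw} obtained $\exp(-cL^{1/(d+2)})$ with constant width. \citet{lfz} treated power series using networks with links inside the layers.

The standard route to such results is due to \citet{yarotsky}. One approximates $x^2$ by sawtooth functions, obtains $xy$ from two or three squares by polarization, and then builds monomials and polynomials using rules for adding and composing networks. This is the route of \citet{ew}, and also of the later accounts by \citet{epgb} and \citet{dhp}. Polarization uses each factor more than once, which costs width. One must also check separately that the approximate products stay in the range where the next multiplication is accurate.

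Here we multiply by taking a single difference quotient. The slopes of the iterates of a folding map are the signed binary digits of its argument, so the network can multiply $y$ \emph{exactly} by some number in $[-1,1]$ close to $x$. The values therefore stay in range automatically. Moreover, $y$ is read only once and can be overwritten, so the whole network is one loop on $d+3$ real variables. No rules for combining networks are needed. We keep the truncation of the power series from the original proof.

The paper offers the following:
\begin{enumerate}
\item A self-contained proof of the theorem of E and Wang, with width $d+4$ and half the original error bound. It covers every $d\ge1$ and $L\ge1$, whereas the last estimate of the original proof is made for $d\ge2$ and small error.
\item With no further work, the exponent $1/(d+1)$ in place of $1/(2d)$ at the same width.
\end{enumerate}

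\section{The setup of the problem}

Our conventions are these:
\begin{enumerate}
\item Multi-indices: for $\bk\in\mathbb{N}^d$, write $\bx^{\bk}=x_1^{k_1}\cdots x_d^{k_d}$ and $|\bk|=k_1+\dots+k_d$.
\item Networks: a ReLU network of width $W$ and depth $L$ has $L-1$ hidden layers of $W$ nodes, followed by an affine output. Every hidden node applies $\ReLU(z)=\max(z,0)$ to an affine function of the preceding layer. There are no skip connections.
\end{enumerate}

We describe networks as programs, in the spirit of the register model of \citet{kl}.

\begin{defn}
A \emph{program} acts on $m\ge d$ real \emph{registers}, which initially hold $x_1,\dots,x_d,0,\dots,0$. It is a fixed finite list of instructions. Each instruction is either an affine map of the registers or a \emph{fold} $t\leftarrow|t|$ of one register $t$. The \emph{output} is the final content of a designated register.
\end{defn}

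The conversion to a network is standard; compare \citet[Proposition 2]{ew} and \citet{ddfhp}.

\begin{prop}\label{prop:program}
On $[-1,1]^d$, the output of a program with $m$ registers and fewer than $L$ folds is given by a ReLU network of width $m+1$ and depth $L$.
\end{prop}

\begin{proof}
By continuity, all register contents are bounded in absolute value by some $C$ for $\bx\in[-1,1]^d$. For each fold $t\leftarrow|t|$, take a hidden layer with one node $\ReLU(r+C)=r+C$ for every register $r$, and one more node $\ReLU(t)$. Since $|t|=2\ReLU(t)-t$, the contents after the fold are affine functions of these nodes. The affine instructions are absorbed into the maps between layers. To reach depth $L$, append layers of the same form and ignore their last node.
\end{proof}

Here is the theorem to be proved.

\begin{thm}\label{thm:main}
Let $f(\bx)=\sum_{\bk\in\mathbb{N}^d}a_{\bk}\bx^{\bk}$ with $A=\sum_{\bk}|a_{\bk}|<\infty$. For every integer $L\ge1$ there is a ReLU network $\hat f$ of width $d+4$ and depth $L$ such that
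\begin{equation}\label{eq:main}
|f(\bx)-\hat f(\bx)|\le A\exp\left(-d\delta\left(e^{-1}L^{1/(2d)}-1\right)\right)
\end{equation}
for all $\delta\in(0,1]$ and all $\bx\in[-1+\delta,1-\delta]^d$.
\end{thm}

Theorem 6 of \citet{ew} has ``$<2A$'' in place of ``$\le A$'', and so tacitly assumes $A>0$. It follows from \eqref{eq:main}, since the cube is empty for $\delta>1$.

\section{Proof}

The construction draws on several earlier ideas. The functions $g_j$ below are, up to scaling and shifts, the sawtooth functions of \citet{telgarsky}. On $[-1,1]$ their weighted sum $S$ is, up to a constant, the interpolant of $u^2/2$ used by \citet{yarotsky}, and the convergence of its slope is known \citep{sz}. We do not rely on these facts. Multiplication through binary digits was used by \citet{ls}, who extract the digits with discontinuous units. A difference quotient was used to save width in a product by \citet[Section 4.2]{kl}, for the square activation and without a rate. Our contribution is to combine these ideas in the following lemma.

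\begin{lem}\label{lem:multiply}
Let $n\ge1$ and $h=2^{-n}$. There is a list of instructions on three registers $x,y,t$, containing $2n$ folds, with the following effect. Whenever $x,y\in[-1,1]$, it leaves $x$ unchanged and replaces $y$ by $\xi y$, for some $\xi=\xi(x,y)$ with
\[
|\xi|\le1,\qquad|\xi-x|\le3h.
\]
\end{lem}

\begin{proof}
For $u\in\mathbb{R}$ put
\[
g_0(u)=u,\qquad g_j(u)=|g_{j-1}(u)|-2^{-j},\qquad S(u)=\sum_{j=1}^n2^{-j}g_j(u).
\]
The instructions
\[
\begin{array}{ll}
t\leftarrow x+hy,\ \ y\leftarrow0;\quad
&\text{for }j=1,\dots,n:\quad t\leftarrow|t|-2^{-j},\ \ y\leftarrow y+2^{n-j}t;\\[3pt]
t\leftarrow x;
&\text{for }j=1,\dots,n:\quad t\leftarrow|t|-2^{-j},\ \ y\leftarrow y-2^{n-j}t
\end{array}
\]
replace $y$ by
\[
\frac{S(x+hy)-S(x)}{h}=\xi y,
\]
where $\xi$ is the mean of $S'$ between $x$ and $x+hy$ (take $\xi=x$ if $y=0$).

Each $g_j$ is continuous and piecewise linear with slopes $\pm1$. Hence $|S'|\le1$, and so $|\xi|\le1$. Outside a finite set we have $g_j'=g_{j-1}'\operatorname{sgn}g_{j-1}$, and therefore
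\[
g_{j-1}'g_{j-1}=g_j'\,|g_{j-1}|=g_j'g_j+2^{-j}g_j'.
\]
Summing over $j=1,\dots,n$ gives the signed binary expansion
\begin{equation}\label{eq:digits}
u=\sum_{j=1}^n2^{-j}g_j'(u)+g_n'(u)g_n(u)=S'(u)\pm g_n(u).
\end{equation}
If $|u-x|\le h$, then $|g_j(u)|\le2^{-j}+h$ by induction on $j\ge0$. So \eqref{eq:digits} gives $|S'(u)-x|\le|g_n(u)|+h\le3h$, and averaging gives $|\xi-x|\le3h$.
\end{proof}

We apply this directly to the power series.

\begin{lem}\label{lem:series}
Let $f$ be as in Theorem~\ref{thm:main} and let $p\ge0$ be an integer. There is a program with $d+3$ registers and
\[
N_p=6p(p+1)\binom{p+d-1}{d-1}
\]
folds whose output $\hat f$ satisfies $|f-\hat f|\le Ae^{-\delta(p+1)}$ on $[-1+\delta,1-\delta]^d$ for every $\delta\in(0,1]$.
\end{lem}

\begin{proof}
The registers are $x_1,\dots,x_d,y,t$ and the output $s$. Go through the $\binom{p+d-1}{d-1}$ sequences $1\le i_1\le\dots\le i_p\le d$. For each of them, set $y\leftarrow1$ and then multiply $y$ by $x_{i_1},\dots,x_{i_p}$ in turn, using Lemma~\ref{lem:multiply} with $n=3(p+1)$. This takes $N_p$ folds in all. Every monomial $\bx^{\bk}$ with $|\bk|\le p$ is an initial product $x_{i_1}\cdots x_{i_q}$, $0\le q\le p$, of some sequence. At the first place where it occurs, insert the instruction $s\leftarrow s+a_{\bk}y$.

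At that place $y=\xi_1\cdots\xi_q$, with $|\xi_l|\le1$ and $|\xi_l-x_{i_l}|\le3\cdot8^{-(p+1)}$. Changing one factor at a time, and using $3p\le2^{p+1}$, we get
\[
|y-\bx^{\bk}|\le3p\cdot8^{-(p+1)}\le4^{-(p+1)}\le e^{-\delta(p+1)}.
\]
Each omitted monomial has $|\bk|>p$, so $|\bx^{\bk}|\le(1-\delta)^{p+1}\le e^{-\delta(p+1)}$. Multiply these bounds by $|a_{\bk}|$ and sum over $\bk$.
\end{proof}

It remains to choose $p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=e^{-1}L^{1/(2d)}$. If $\lambda<1$, take $\hat f=0$ and use $|f|\le A$. Otherwise let $p=\lfloor d(\lambda-1)\rfloor$. Since $p+1>d(\lambda-1)$, the function $\hat f$ of Lemma~\ref{lem:series} satisfies \eqref{eq:main}.

To count the folds, note that $p+d\le d\lambda$ and $p+1\le1+d(\lambda-1)\le\lambda^d$. Also, both $d$ and $d^d/d!=\prod_{j=1}^{d-1}(1+1/j)^j$ are at most $e^{d-1}$. Therefore
\[
N_p=6(p+1)\,\frac{p(p+1)\cdots(p+d-1)}{(d-1)!}
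\le6d\,\frac{d^d}{d!}\,\lambda^{2d}
\le\frac{6}{e^2}(e\lambda)^{2d}=\frac{6}{e^2}L<L.
\]
By Proposition~\ref{prop:program}, $\hat f$ is given by a network of width $d+4$ and depth $L$.
\end{proof}

Choosing $p$ from the desired accuracy instead gives a depth of order $(\log\frac1\varepsilon)^{d+1}$, where \citet[Corollary 11]{ew} have $(\log\frac1\varepsilon)^{2d}$. This is the exponent that \citet{osz} found for networks of growing width.

\begin{cor}
Let $f$ be as in Theorem~\ref{thm:main}, let $\varepsilon\in(0,1)$ and let $\delta\in(0,1]$. Some ReLU network $\hat f$ of width $d+4$ and depth $6\left\lceil\frac1\delta\log\frac1\varepsilon\right\rceil^{d+1}$ satisfies $|f-\hat f|\le A\varepsilon$ on $[-1+\delta,1-\delta]^d$.
\end{cor}

\begin{proof}
Take $p+1=\left\lceil\frac1\delta\log\frac1\varepsilon\right\rceil$ in Lemma~\ref{lem:series}. Since $\binom{p+d-1}{d-1}=\prod_{j=1}^{d-1}(1+p/j)\le(p+1)^{d-1}$, we have $N_p<6(p+1)^{d+1}$, and Proposition~\ref{prop:program} applies.
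\end{proof}

\end{document}
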